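# The Tightest Convex Relaxation of Sparse Piecewise Constant Signals Is a Total Variation of Order One Half

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex hull of the unit vectors that have at most $k$ nonzero entries and at most $s$ jumps on a graph. Its gauge, the $(k,s)$ support total variation norm, is NP-hard to compute and has been replaced in practice by a combination of the $k$-support norm and total variation. We determine this norm on grids, for all $k$ and $s$, up to a factor depending only on the dimension. It is an elastic net plus a *fractional total variation of order* $1/2$, which can be evaluated in nearly linear time. On planar meshes and other graphs with small separators we give a convex approximation with factor 14. We then show that long-range differences are necessary: penalties based on image patches of side $R$ have optimal distortion of order $(k/(sR))^{1/4}$. Finally, we prove that minimizing the fractional total variation stably recovers all signals with $s$ jumps on $d$ grid points from $O(s\log(ed/s))$ Gaussian measurements. This order is optimal, and the result holds in every dimension with no condition on the spacing of the jumps.

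**Keywords** Structured sparsity · $k$-support · Fractional total variation · Convex relaxation · Compressed sensing

## 1 Introduction

Convex penalties for sparsity have a simple geometric justification. The convex hull of the $k$-sparse unit vectors is the unit ball of the $k$-support norm $\|\cdot\|_k^{sp}$. This norm is within a factor $\sqrt2$ of the elastic net $\max\{\|w\|_2,\|w\|_1/\sqrt k\}$ (Argyriou et al, 2012). For images and brain maps, which are also spatially contiguous, it is customary to add a total variation (TV) term (Tibshirani et al, 2005; Dubois et al, 2014). That term has no such justification. On the line, Krahmer et al (2017, Section 3.3) observed that a TV constraint can be polynomially looser than the convex hull of the signals with few jumps.

Belilovsky et al (2015) asked for the correct penalty and defined it as the gauge of the convex hull of the sparse piecewise constant unit vectors. They proved that this $(k,s)$ support total variation norm is NP-hard on general graphs, and substituted

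$$\Omega_{sptv}(w)=\max\Big\{\|w\|_k^{sp},\ \frac{\|Dw\|_1}{\sqrt s\,\|D\|}\Big\},\tag{1}$$

where $D$ is the difference operator of the graph. Their approximation guarantee assumes that any $k$ vertices touch at most $s$ edges. In that case the constraint on jumps is inactive and the norm is the $k$-support norm. The case in which spatial structure matters was left open, even on grids.

We settle this case up to constant factors. The right substitute for TV compares pixels at every distance $t=1,2,4,\dots$, with weight $t^{-1/2}$ (Theorem 1). A related formula holds on graphs with small separators (Theorem 2). The penalty (1) is polynomially far from the tight norm, and so is every other penalty computed from bounded neighborhoods (Theorem 3).

The tight relaxation is also better for recovery. On a line of $d$ points, TV minimization needs at least of order $\sqrt{sd}$ Gaussian measurements to recover all signals with $s$ jumps (Cai and Xu, 2015). For a fixed signal with well separated jumps, $O(s\log^2d)$ suffice (Genzel et al, 2022). In higher dimensions the guarantees of Needell and Ward (2013) are optimal up to logarithmic factors. Xu and Fan (2021) reach the order $s\log(ed/s)$ with a nonconvex iteration. We show that one convex program with the fractional penalty reaches this order in every dimension (Theorem 4).

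The fractional total variation is itself classical. It is a discrete form of the seminorm of the Besov space $B^{1/2}_{1,1}$, which interpolates between $L^1$ and $BV$. It defines the fractional perimeter (Caffarelli et al, 2010) and has been studied as a denoising penalty (Bessas, 2021). Our estimates on intervals and dyadic cubes are of the Bernstein and Jackson type used in nonlinear approximation (Petrushev, 1988; DeVore, 1998). Lemma 1 adapts the greedy argument of Jones (1992) and Barron et al (2008). The recovery proof uses Gaussian widths of descent cones (Chandrasekaran et al, 2012), Haar expansions (Needell and Ward, 2013), and an averaging step related to the analysis of TV by Dalalyan et al (2017).

## 2 Convex Relaxation and Fractional Total Variation

We first define the penalty and state the main theorem. We then reduce the tight norm, on any graph, to a problem about single regions, and solve that problem on grids and on graphs with small separators. The section ends with lower bounds and optimization.

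### 2.1 Definition of the Penalty

Let $G$ be a graph on a set $V$ of $d$ vertices, and let $Dw$ list the differences of $w\in\mathbb R^V$ across its edges. We allow edges with only one endpoint in $V$, the value at the other endpoint being zero. A *jump* is a nonzero entry of $Dw$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. For integers $k,s\ge1$, set

$$Q_{k,s}=\{z\in\mathbb R^V:\ \|z\|_0\le k,\ \|Dz\|_0\le s,\ \|z\|_2\le1\}.$$

The $(k,s)$ support total variation norm $\|\cdot\|_{k,s}$ is the gauge of $\operatorname{conv}Q_{k,s}$. As in Belilovsky et al (2015), we assume that $s$ is at least the maximum degree $l_{deg}\ge1$, which makes the gauge finite. The dual norm is $\|x\|^*_{k,s}=\max_{z\in Q_{k,s}}\langle x,z\rangle$. A seminorm bounded by $b$ on $Q_{k,s}$ is bounded by $b\|\cdot\|_{k,s}$ everywhere.

By a *grid* we mean a box $V\subset\mathbb Z^q$, $q\ge1$, with all lattice edges that meet it. Signals are extended by zero outside $V$, and $s\ge2q$. Grids with free boundary are covered by Section 2.4. The constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $q$.

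Write $\nabla_{t,i}w(x)=w(x+te_i)-w(x)$ for $x\in\mathbb Z^q$. The *total variation of order one half* is

$$TV_{1/2}(w)=\sum_{i=1}^q\ \sum_{t\in\{1,2,4,\dots\}}t^{-1/2}\,\|\nabla_{t,i}w\|_1 .\tag{2}$$

The terms with $t=1$ form the usual anisotropic TV. Sums over $t$ will always run over powers of two.

The inequality of Loomis and Whitney (1949) gives $|\partial S|\ge2q|S|^{(q-1)/q}$ for nonempty $S$. Every element of $Q_{k,s}$ therefore has at most

$$\kappa=\min\{k,\ (s/2q)^{q/(q-1)}\}$$

nonzero entries, where $\kappa=k$ if $q=1$. Thus $\kappa=k$ unless the sparsity constraint is redundant. In all cases $\kappa\ge1$ and $2q\kappa^{(q-1)/q}\le s$.

**Theorem 1** *On every grid, for all $k\ge1$, $s\ge2q$ and $w\in\mathbb R^V$,*

$$\max\Big\{\|w\|_2,\ \frac{\|w\|_1}{\sqrt\kappa},\ \frac{TV_{1/2}(w)}{12\sqrt{qs}}\Big\}\ \le\ \|w\|_{k,s}\ \le\ \|w\|_2+\frac{4\|w\|_1}{\sqrt\kappa}+4\sqrt{\frac qs}\;TV_{1/2}(w).$$

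*In particular,*

$$\|w\|_{k,s}\ \asymp\ \Omega(w):=\|w\|_2+\frac{\|w\|_1}{\sqrt\kappa}+\frac{TV_{1/2}(w)}{\sqrt s}.\tag{3}$$

The exponent can be read off from a cube of side $L$. The product of the $\ell_2$ norm of its indicator and the square root of its perimeter has order $L^{q-1/2}$. In every dimension this lies halfway between volume and perimeter.

### 2.2 Reduction to Single Regions Through the Dual Norm

Here $G$ is arbitrary. Call a nonempty set $S\subseteq V$ *admissible* if $|S|\le k$ and $|\partial S|\le s$. Give every set the cost $c(S)=|S|/k+|\partial S|/s$, and define

$$A(w)=\min\Big\{\sum_S|\alpha_S|\sqrt{|S|\,c(S)}\ :\ w=\sum_{S\text{ admissible}}\alpha_S\mathbf 1_S\Big\}.$$

Singletons are admissible, so $A$ is a norm.

The NP-hardness proof of Belilovsky et al (2015) exploits the interaction between several regions. The next lemma shows that this interaction affects the norm by only a constant factor.

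**Lemma 1** *On every graph, $A(w)/\sqrt3\le\|w\|_{k,s}\le\|w\|_2+\sqrt5\,A(w)$.*

*Proof.* For $z\in\mathbb R^V$, let $S_a=\{x:z(x)=a\}$, where $a$ ranges over the nonzero values of $z$. Each edge of $\partial S_a$ is a jump, and each jump lies in at most two such boundaries. By Cauchy–Schwarz,

$$\sum_a|a|\sqrt{|S_a|\,c(S_a)}\le\|z\|_2\Big(\frac{\|z\|_0}k+\frac{2\|Dz\|_0}s\Big)^{1/2}.\tag{4}$$

If $z\in Q_{k,s}$, the sets $S_a$ are admissible, so $A(z)\le\sqrt3$. This proves the first inequality.

For the second, fix $x$ with $\|x\|^*_{k,s}\le1$. We build a family $\mathcal S$ of admissible sets, starting with the empty family. Let $\Pi$ be the orthogonal projection onto the span of their indicators, and let $c(\mathcal S)$ be their total cost. We maintain

$$c(\mathcal S)\le1,\qquad 5\,c(\mathcal S)\le\|\Pi x\|_2^2 .\tag{5}$$

By the first condition, every vector in the span has at most $k$ nonzero entries and $s$ jumps. Hence $\|\Pi x\|_2\le1$, and the second condition gives $c(\mathcal S)\le1/5$.

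Let $r=x-\Pi x$, and suppose that an admissible $S$ satisfies $|\langle r,\mathbf 1_S\rangle|>\sqrt{5|S|c(S)}$. Since $\pm\mathbf 1_S/\sqrt{|S|}\in Q_{k,s}$, we have

$$|\langle r,\mathbf 1_S\rangle|\le|\langle x,\mathbf 1_S\rangle|+|\langle\Pi x,\mathbf 1_S\rangle|\le2\sqrt{|S|},$$

so $c(S)<4/5$. Adding $S$ to the family therefore keeps the total cost below one. It also increases $\|\Pi x\|_2^2$ by at least $\langle r,\mathbf 1_S\rangle^2/|S|>5c(S)$. Thus (5) is preserved.

Each addition increases the dimension of the span, so the process stops. At that point $|\langle r,\mathbf 1_S\rangle|\le\sqrt{5|S|c(S)}$ for every admissible $S$, and

$$\langle x,w\rangle=\langle\Pi x,w\rangle+\langle r,w\rangle\le\|w\|_2+\sqrt5\,A(w).$$

Taking the supremum over $x$ completes the proof. □

### 2.3 Approximating the Norm on Grids

Summing the geometric series on either side of a real number $m>0$ gives

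$$\sum_t t^{-1/2}\min(t,m)\le(3+2\sqrt2)\sqrt m\le6\sqrt m.\tag{6}$$

A *run* of a signal is a maximal interval of an axis-parallel line of $\mathbb Z^q$ on which the signal is constant.

*Proof of Theorem 1.* Let $z\in Q_{k,s}$. Then $\|z\|_2\le1$ and $\|z\|_1\le\sqrt\kappa$. An interval $I$ in direction $i$ satisfies $\|\nabla_{t,i}\mathbf 1_I\|_1=2\min(t,|I|)$. Decompose $z$ into runs in each direction, and write $a_I$ for its value on the run $I$. By (6),

$$TV_{1/2}(z)\le12\sum_{I:\,a_I\ne0}|a_I|\sqrt{|I|}.\tag{7}$$

This inequality holds for every signal. Our $z$ has at most $s$ nonzero runs over all directions, and $\sum_Ia_I^2|I|=q\|z\|_2^2$. Hence $TV_{1/2}(z)\le12\sqrt{qs}$, which proves the lower bound.

For the upper bound, let $t_*\ge1$ be the smallest power of two with $t_*\ge q\kappa/s$. Either $t_*=1$ or $t_*<2q\kappa/s\le\kappa^{1/q}$. A cube of side $t\le t_*$ therefore has $t^q\le k$ points and $2qt^{q-1}\le s$ boundary edges. Intersecting it with $V$ increases neither number. If a finitely supported $f$ is constant on the cubes of the tiling $t\mathbb Z^q+[0,t)^q$, it follows that

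$$A(f\mathbf 1_V)\le\|f\|_1\Big(\frac1k+\frac{2q}{ts}\Big)^{1/2}\le\|f\|_1\cdot\begin{cases}\sqrt{3q/(ts)}&\text{if }t<t_*,\\ \sqrt{3/\kappa}&\text{if }t=t_*.\end{cases}\tag{8}$$

Let $M_t$ average over the cubes of this tiling. It is an $\ell_1$ contraction and commutes with $\nabla_{t,i}$. We can write $M_{2t}=E_1\cdots E_qM_t$, where $E_i$ averages each point with its translate by $\pm te_i$ in the same cube of side $2t$. Each $E_i$ is an $\ell_1$ contraction, and $\|f-E_if\|_1\le\|\nabla_{t,i}f\|_1$. Telescoping the product gives

$$\|M_tw-M_{2t}w\|_1\le\sum_{i=1}^q\|\nabla_{t,i}w\|_1 .$$

Now apply (8) to each term of $w=M_{t_*}w+\sum_{t<t_*}(M_tw-M_{2t}w)$. This yields

$$A(w)\le\sqrt{3/\kappa}\,\|w\|_1+\sqrt{3q/s}\;TV_{1/2}(w).$$

Lemma 1 and $\sqrt{15}<4$ finish the proof. □

The duals of the two norms in (3) are equivalent as well. Consequently, linear prediction over the unit ball of $\Omega$ has the same Rademacher complexity as prediction over the nonconvex set $Q_{k,s}$, up to constants. This holds for every distribution of the features, however strongly they are correlated.

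### 2.4 Approximating the Norm on Other Graphs

A general graph has no translations, so we replace (2) by an infimal convolution of fused lasso penalties. Let $\theta_j=4^{-j}k/s$, and let $p\ge0$ be the first index with $\theta_p\le1/l_{deg}$. Then $p\le\lceil\log_4k\rceil$. Define

$$\Psi(w)=\frac1{\sqrt s}\min\Big\{\sum_{j=0}^p\big(\theta_j^{-1/2}\|v_j\|_1+\theta_j^{1/2}\|Dv_j\|_1\big)\ :\ \sum_{j=0}^pv_j=w\Big\}.\tag{9}$$

For $0<\gamma<1$, call $G$ *$(\beta,\gamma)$-separable* if every $U\subseteq V$ has an ordering in which each initial segment is joined to the rest of $U$ by at most $\beta|U|^\gamma$ edges. Such orderings are obtained by applying balanced separators recursively. For graphs of bounded degree, the property holds with bounded $\beta$ in the following cases:

- planar graphs and graphs excluding a fixed minor, with $\gamma=1/2$ (Lipton and Tarjan, 1979; Alon et al, 1990);
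- subgraphs of $\mathbb Z^q$ and nearest neighbor graphs in $\mathbb R^q$, for fixed $q\ge2$, with $\gamma=1-1/q$ (Miller et al, 1997).

These cases include cortical surface meshes and voxel masks of arbitrary shape.

**Theorem 2** *Let $G$ be $(\beta,\gamma)$-separable, and suppose that $s\ge\max\{3l_{deg},\,12\beta k^\gamma/(1-\gamma)\}$. Then*

$$\max\{\|w\|_2,\Psi(w)/4\}\ \le\ \|w\|_{k,s}\ \le\ 14\max\{\|w\|_2,\Psi(w)/4\}.$$

On lattices, the hypothesis asks that $s$ be at least a constant multiple of the perimeter of a cube of volume $k$.

*Proof.* We begin with two estimates valid on every graph. For nonempty $S$,

$$\Psi(\mathbf 1_S)\le\tfrac3{\sqrt2}\sqrt{|S|\,c(S)}.\tag{10}$$

Indeed, if $|S|\ge\theta_0|\partial S|$, the choice $v_0=\mathbf 1_S$ gives the bound $2|S|/\sqrt k$. Otherwise $|S|/|\partial S|\in[\theta_p,\theta_0]$ is within a factor two of some $\theta_j$. The choice $v_j=\mathbf 1_S$ then gives the bound $\frac3{\sqrt2}\sqrt{|S||\partial S|/s}$.

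In the other direction, squaring both sides and using $\theta_j\le k/s$ shows that

$$\sqrt{|S|\,c(S)}\le s^{-1/2}\big(\theta_j^{-1/2}|S|+\theta_j^{1/2}|\partial S|\big).$$

Both $\|\cdot\|_1$ and $\|D\cdot\|_1$ are additive over the decomposition $v=\int_0^\infty(\mathbf 1_{\{v>u\}}-\mathbf 1_{\{v<-u\}})\,du$. Applying it to each $v_j$ in (9), we obtain, for any seminorm $F$,

$$F(\mathbf 1_S)\le\sqrt{|S|\,c(S)}\ \text{ for all }S\quad\Longrightarrow\quad F\le\Psi.\tag{11}$$

By (4) and (10), $\Psi\le3\sqrt{3/2}<4$ on $Q_{k,s}$. This proves the lower bound. For the upper bound, we partition an arbitrary set $S$ into admissible sets of total cost at most $2c(S)$, in two stages.

First, repeatedly bisect every piece with more than $k$ vertices, using its ordering. When a piece $U$ is bisected, charge $\beta|U|^{\gamma-1}$ to each of its vertices. Each half has at most $2|U|/3$ vertices, so the total charge to a vertex is at most

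$$\frac{\beta k^{\gamma-1}}{1-(2/3)^{1-\gamma}}\le\frac{3\beta k^{\gamma-1}}{1-\gamma}\le\frac s{4k}.$$

Hence at most $s|S|/(4k)$ edges are cut. Each adds $2/s$ to the total cost, which is now at most $\frac32c(S)$.

Second, take a resulting piece $U$ and weight each vertex by its number of incident edges in $\partial U$. Each weight is at most $s/3$. Split the ordering of $U$ greedily into maximal intervals of weight at most $5s/6$. Each break point is crossed by at most $\beta k^\gamma\le s/12$ edges. Every interval therefore has at most $5s/6+2s/12=s$ boundary edges and is admissible.

All intervals but the last have weight above $s/2$, so there are at most $2|\partial U|/s$ break points. They cut at most $|\partial U|/6$ edges, and the cost grows by a factor at most $4/3$. The final cost is at most $2c(S)$, as claimed.

Cauchy–Schwarz over this partition gives $A(\mathbf 1_S)\le\sqrt{2|S|c(S)}$. By (11), $A\le\sqrt2\,\Psi$. Lemma 1 now gives $\|w\|_{k,s}\le\|w\|_2+\sqrt{10}\,\Psi(w)$, and $1+4\sqrt{10}<14$. □

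If the two counts are penalized instead of constrained, no assumption on the graph is needed. In the manner of Obozinski and Bach (2012), let $\Theta$ be the largest convex positively homogeneous function below $\frac12(\|w\|_2^2+\|w\|_0/k+\|Dw\|_0/s)$. Optimizing over scalings shows that $\Theta$ is the convex envelope of $f(w)=\|w\|_2(\|w\|_0/k+\|Dw\|_0/s)^{1/2}$.

**Proposition 1** *On every graph, $\Theta\le\Psi\le3\Theta$.*

*Proof.* The function $\Theta$ is a seminorm with $\Theta(\mathbf 1_S)\le f(\mathbf 1_S)=\sqrt{|S|c(S)}$, so (11) gives $\Theta\le\Psi$. Equations (4) and (10) give $\Psi\le3f$. Since $\Psi$ is convex, $\Psi\le3\Theta$. □

### 2.5 Limits of Local Penalties

We return to grids. The *patch* of $w$ at $x\in\mathbb Z^q$ is the function $y\mapsto w(x+y)$ on $\{0,\dots,R-1\}^q$. A penalty is *$R$-local* if it depends only on the multiset of nonzero patches. It need not be convex.

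Any function of the $k$-support norm, $\ell_p$ norms and isotropic or anisotropic TV is 2-local. Penalties that sum nonlinear responses of filters of width $R$ are $R$-local. The *distortion* of a penalty $F$ is the least ratio $b/a$ such that $a\|w\|_{k,s}\le F(w)\le b\|w\|_{k,s}$ for all $w$, with $a>0$.

**Theorem 3** *Let $R\ge2$ and $\mu=\max\{1,\kappa/(sR)\}^{1/4}$. On every grid there is an $R$-local norm with distortion at most $C\mu$. If all sides of the grid are at least $8\kappa R$, then every $R$-local penalty has distortion at least $\mu/C$.*

*Proof.* Let $T_R(w)$ be the part of (2) with $t<R$, and put

$$F_R(w)=\max\{\|w\|_2,\ \|w\|_1/\sqrt\kappa,\ T_R(w)/\sqrt s\}.$$

This norm is $R$-local and is at most $\Omega$. Let $r\ge R/2$ be the largest power of two below $R$. For $t>r$,

$$\|\nabla_{t,i}w\|_1\le\min\Big\{\frac tr\|\nabla_{r,i}w\|_1,\ 2\|w\|_1\Big\}\le F_R(w)\min\{t\sqrt{s/r},\ 2\sqrt\kappa\}.$$

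By (6), the omitted terms contribute at most $6\sqrt2\,q\,(\kappa/(sr))^{1/4}F_R(w)$ to $\Omega(w)$. Theorem 1 gives the first claim.

For the second claim we may assume that $\kappa>sR$. Choose a power of two $\ell$ with $\sqrt{\kappa R/s}\le\ell<2\sqrt{\kappa R/s}$, so that $\ell\ge R$. Put $m=s\ell$. Consider two binary sequences, each with $m$ blocks of ones separated by gaps of length $\ell$:

- in the first, every block has length $\ell$;
- in the second, $m-1$ blocks have length $R$ and one has length $m\ell-(m-1)R$.

A window of length $R$ meets at most one block. A block of length $L\ge R$ contributes $L-R+1$ windows consisting of ones, together with a list of mixed windows that does not depend on $L$. The two sequences therefore have the same multiset of nonzero windows.

Let $w$ and $w'$ be their products with the indicator of a cube of side $\ell^2$ in the other $q-1$ coordinates. Both fit in the grid, since $2m\ell\le8\kappa R$. Every $R$-local penalty takes the same value on them.

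Put $W=m\ell^{2(q-1)}\ge s\ell$. The signal $w$ and its translate by $\ell e_1$ have disjoint supports, so $TV_{1/2}(w)\ge2W\sqrt\ell$. For $w'$ we have

$$\|w'\|_2=\sqrt{W\ell}\le\frac W{\sqrt s},\qquad\frac{\|w'\|_1}{\sqrt\kappa}\le2W\sqrt{\frac Rs},\qquad TV_{1/2}(w')\le12W(\sqrt R+q).$$

The last bound comes from (7). In its sum, the short blocks contribute at most $W\sqrt R$, the long block at most $W$, and each other direction $W$. Theorem 1 now gives

$$\|w\|_{k,s}/\|w'\|_{k,s}\gtrsim\sqrt{\ell/R}\ge\mu,$$

and the distortion is at least this ratio. □

**Corollary 1** *If $s\le k=\kappa$ and all sides of the grid are at least $16k$, then the penalty $\Omega_{sptv}$ in (1) has distortion $\asymp(k/s)^{1/4}$.*

*Proof.* The penalty is 2-local. It is also equivalent to $F_2$, by the comparison of the $k$-support norm with the elastic net and the bounds $2q\le\|D\|^2\le4q$. □

Thus (1) is as tight as any penalty with bounded neighborhoods, up to constants. Constant distortion requires neighborhoods of width of order $k/s$.

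### 2.6 Optimization

Once $t$ reaches the longest side of the grid, $\|\nabla_{t,i}w\|_1=2\|w\|_1$. Hence $TV_{1/2}(w)$ is a multiple of $\|w\|_1$ plus $\|\tilde Dw\|_1$, where $\tilde D$ stacks the remaining operators $t^{-1/2}\nabla_{t,i}$. This matrix has $O(qd\log d)$ nonzero entries, and

$$\|\tilde D\|^2\le\sum_t\frac{4q}t=8q.$$

Values and subgradients of $\Omega$ therefore take $O(qd\log d)$ operations. The first-order methods of Belilovsky et al (2015) apply with $\tilde D$ in place of $D$.

The penalty $TV_{1/2}$ is also the ordinary total variation of a weighted graph. Its proximal operator can thus be computed by parametric maximum flow (Chambolle and Darbon, 2009). On a general graph, (9) is a linear program whose size is $p+1$ times that of the graph, up to a constant.

## 3 Recovery Results

We now consider recovery on a grid from measurements $y=Xw+e$, where $\|e\|_2\le\eta$ and $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries. For a norm $F$, let

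$$\hat w\in\arg\min\{F(v):\ \|Xv-y\|_2\le\eta\}.\tag{12}$$

**Theorem 4** *Let $2q\le s\le d$ and $n\ge Cs\log(ed/s)$. With probability at least $1-e^{-n/32}$, the following holds simultaneously for all $w$, $e$ and $\eta$. For $F=TV_{1/2}/\sqrt s$, every solution of (12) satisfies*

$$\|\hat w-w\|_2\le\max\Big\{4\eta,\ 2\inf_{\|Dz\|_0\le s}F(w-z)\Big\}.$$

*The same holds for $F=\Omega$, with the infimum restricted to those $z$ that also satisfy $\|z\|_0\le k$.*

In particular, minimizing $TV_{1/2}$ subject to $Xv=y$ recovers every signal with at most $s$ jumps exactly from noiseless data. This program has no parameters.

The proof rests on a bound for the cone

$$\mathcal K=\big\{h\in\mathbb R^V:\ TV_{1/2}(z+h)\le TV_{1/2}(z)+3\sqrt s\,\|h\|_2\ \text{ for some }z\text{ with }\|Dz\|_0\le s\big\}.$$

**Lemma 2** *For a standard Gaussian vector $g$,*

$$\omega:=\mathbb E\sup_{h\in\mathcal K,\ \|h\|_2=1}\langle g,h\rangle\ \lesssim\ \sqrt{s\log(ed/s)}.$$

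We prove Lemma 2 in Appendix A.

*Proof of Theorem 4.* By the theorem of Gordon (1988), with probability at least $1-e^{-u^2/2}$, every unit vector $h\in\mathcal K$ satisfies $\sqrt n\|Xh\|_2\ge\sqrt{n-1}-\omega-u$. Take $u=\sqrt n/4$. For $C$ large enough, Lemma 2 gives $\|Xh\|_2\ge\|h\|_2/2$ on $\mathcal K$.

Let $h=\hat w-w$, and fix $z$ as in the statement. Since $F(w+h)\le F(w)$, we have $F(z+h)-F(z)\le2F(w-z)$. Hence either $\|h\|_2\le2F(w-z)$, or $F(z+h)-F(z)\le\|h\|_2$.

In the second case $h\in\mathcal K$. This is immediate for $F=TV_{1/2}/\sqrt s$. For $F=\Omega$ it holds because $\|z\|_0\le\kappa$, so the first two terms of $\Omega$ each decrease by at most $\|h\|_2$ when $z$ is replaced by $z+h$. It follows that $\|h\|_2\le2\|Xh\|_2\le4\eta$. □

The number of measurements is optimal. We have $TV_{1/2}(v)\le7q\|v\|_1$. Thus any matrix and decoder with the first guarantee of Theorem 4 must satisfy $\|v\|_2\le14q\|v\|_1/\sqrt s$ on the kernel of the matrix. By Garnaev and Gluskin (1984), every subspace of codimension at most $n<d$ contains a vector $v\ne0$ with

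$$\|v\|_2\gtrsim\min\big\{1,\sqrt{\log(ed/n)/n}\big\}\,\|v\|_1 .$$

For $s$ above a constant, these two bounds force $n\gtrsim s\log(ed/s)$.

The case $q=1$ also gives a method for an arbitrary connected graph. Listing the vertices in depth-first order turns a signal with $s$ jumps into a sequence with at most $2s$ interior jumps (Padilla et al, 2018). When $2s+2\le d$, Theorem 4 applies to that sequence.

## 4 Conclusions

We have determined the tightest convex relaxation of sparsity, $\ell_2$ and jump constraints on grids up to constant factors. It has the form of the TV-elastic net used in neuroimaging, with a total variation of order one half in place of order one. An infimal convolution of logarithmically many fused lasso penalties plays the same role on graphs with small separators, and on all graphs for the penalized problem.

The change of order has two consequences. It removes a polynomial gap shared by all penalties with bounded neighborhoods, and it gives stable recovery from the optimal number of Gaussian measurements. The price is a logarithmic factor in the size of the difference operator. We have not optimized the constants, and the size of the gain on real imaging data remains to be measured.

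## A Proof of Lemma 2

Put $\Lambda=\log(ed/s)$ and $N=s\Lambda$. Fix a unit vector $h\in\mathcal K$ and a corresponding signal $z$. We show that the Haar coefficients of $h$ are small away from the jumps of $z$.

**Step 1: variation inside a run.** Identify an axis-parallel line with $\mathbb Z$. For a run $I$ of $z$ on this line, possibly infinite, define

$$U_t(I)=\sum_{x,\,x+t\in I}|h(x+t)-h(x)|-\sum_{x\in I,\ x-t\notin I}|h(x)|-\sum_{x\in I,\ x+t\notin I}|h(x)|,$$

$$G_t(I)=U_t(I)+4\min(1,t/|I|)\,\|h_I\|_1 .$$

For $x\in I$, let $\delta(x)\in[1,\infty]$ be the distance from $x$ to the nearest point of the line outside $I$. Put $I_r=\{x\in I:\delta(x)>r\}$. We claim that $G_t(I)\ge0$, and that for every power of two $r\ge t$,

$$\sum_{x,\,x+t\in I_r}|h(x+t)-h(x)|\le G_t(I)+\frac tr\sum_{x\in I,\ \delta(x)\le r}|h(x)|.\tag{13}$$

Suppose first that $I$ is finite, and split it into residue classes modulo $t$. Let $h_1,\dots,h_m$ be the successive values of $h$ on a nonempty class. For any indices $a\le b$, the triangle inequality bounds the contribution of this class to $U_t(I)$ from below:

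$$\sum_{j<m}|h_{j+1}-h_j|-|h_1|-|h_m|\ \ge\ \sum_{a\le j<b}|h_{j+1}-h_j|-|h_a|-|h_b|.\tag{14}$$

Take $a=b$ and average over its $m$ values. Since $m\ge\frac12\max(1,|I|/t)$, summing over classes gives $G_t(I)\ge0$. This also proves (13) when $I_r$ is empty.

If $I_r$ is nonempty, the first $r$ and the last $r$ points of $I$ form disjoint sets, each containing $r/t$ points of every class. Average (14) with $a$ in the first set and $b$ in the second, and sum over classes. This gives (13).

If $I$ is a half-line, there is only one boundary term. The same averaging at the finite end gives (13), and choosing the index beyond the support of $h$ gives $G_t(I)\ge0$. If $I$ is a whole line, both claims are immediate.

**Step 2: summing over runs.** Consider the effect of replacing $z$ by $z+h$ on the absolute difference across a pair $x,x+t$. If the pair lies in one run, that difference increases by $|h(x+t)-h(x)|$. Otherwise it decreases by at most $|h(x)|+|h(x+t)|$. Summing over the runs in all directions, we obtain

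$$\sum_tt^{-1/2}\sum_IU_t(I)\le TV_{1/2}(z+h)-TV_{1/2}(z)\le3\sqrt s .$$

There are at most $s$ finite runs, and $\sum_I\|h_I\|_2^2=q$. By (6) and Cauchy–Schwarz,

$$\sum_tt^{-1/2}\sum_IG_t(I)\le3\sqrt s+24\sum_{I\text{ finite}}\frac{\|h_I\|_1}{\sqrt{|I|}}\le27\sqrt{qs}.\tag{15}$$

All terms on the left are nonnegative. From now on we keep only the lines in direction 1. The function $\delta$ is then determined by the set $\Gamma$ of jumps of $z$ in that direction. At most $2s$ points have any given finite value of $\delta$. Separating the values above $d/s$ gives

$$\sum_{x\in V}\frac1{\delta(x)}\le2s\sum_{j\le d/s}\frac1j+s\le3N.\tag{16}$$

**Step 3: Haar coefficients.** Write $V=[0,n_1)\times V'$, and choose $H$ with $n_1\le2^H<2n_1$. On each line of $[0,2^H)\times V'$ take the orthonormal Haar basis. This gives at most $2d$ functions in all.

A nonconstant Haar function $\psi$ is supported on a dyadic interval $K_\psi$ of length $2t$, and we say that it has scale $t$. To the constant function on a line we assign the scale $t=2^H$ and the interval $K_\psi=[0,2^{H+1})$. Since $h$ vanishes outside $V$, in both cases

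$$|\langle h,\psi\rangle|\le t^{-1/2}\sum_{x,\,x+t\in K_\psi}|h(x+t)-h(x)|.$$

At scale $t$ the intervals $K_\psi$ are disjoint, and there are at most $2d/t$ of them.

For $\psi$ of scale $t$, let $\rho(\psi)\in\{0,1,\dots,\infty\}$ be the number of integers $i\ge0$ such that $\delta>2^it$ throughout $K_\psi$. If $\rho(\psi)>i$, then $K_\psi\subseteq I_r$ for a single run $I$, where $r=2^it$. Apply (13) with this $r$ and sum over the scales. Using (15), and then Cauchy–Schwarz with (16), we get

$$\begin{aligned}\sum_{\rho(\psi)>i}|\langle h,\psi\rangle|&\le27\sqrt{qs}+2^{-i/2}\sum_{x\in V}|h(x)|\sum_{r\ge\delta(x)}r^{-1/2}\\&\le27\sqrt{qs}+4\cdot2^{-i/2}\sqrt{3N}.\end{aligned}\tag{17}$$

Here $r$ runs over powers of two.

We also need to count the functions with small $\rho$. The points with $\delta\le2^it$ are covered by at most $s$ intervals of length $2^{i+1}t$. Each of these meets at most $2^{i+1}$ of the intervals $K_\psi$ of scale $t$. Therefore

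$$\#\{\psi:\rho(\psi)\le i\}\le\sum_t\min(2^{i+1}s,\ 2d/t)\le6\cdot2^iN.\tag{18}$$

**Step 4: Gaussian width.** Put $\lambda(i)=2\sqrt{\min(i,\Lambda)}$ and $\lambda_\psi=\lambda(\rho(\psi))$. We have $\lambda(0)=0$. The increments of $\lambda$ lie in $[0,2]$ and sum to $2\sqrt\Lambda$. By (17),

$$\sum_\psi\lambda_\psi|\langle h,\psi\rangle|=\sum_{i\ge0}\big(\lambda(i+1)-\lambda(i)\big)\sum_{\rho(\psi)>i}|\langle h,\psi\rangle|\le C\sqrt N .$$

Extend $g$ to a standard Gaussian vector on $[0,2^H)\times V'$, and set

$$Y_\Gamma=\Big(\sum_\psi\big(|\langle g,\psi\rangle|-\lambda_\psi\big)_+^2\Big)^{1/2}.$$

Expanding $\langle g,h\rangle$ in the Haar basis gives

$$\langle g,h\rangle\le Y_\Gamma+C\sqrt N.\tag{19}$$

The variable $Y_\Gamma$ depends on $h$ and $z$ only through $\Gamma$.

A standard normal variable $\xi$ satisfies $\mathbb E(|\xi|-\lambda)_+^2\le e^{-\lambda^2/2}$ for $\lambda\ge0$. By (18),

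$$\mathbb EY_\Gamma^2\le\sum_{i\ge0}6\cdot2^iNe^{-2i}+2de^{-2\Lambda}\le CN.$$

There are at most $2d$ edges in direction 1, so there are at most $(2ed/s)^s\le e^{2N}$ possible sets $\Gamma$. Each $Y_\Gamma$ is a 1-Lipschitz function of $g$. Gaussian concentration therefore gives

$$\mathbb E\max_\Gamma Y_\Gamma\le\max_\Gamma\mathbb EY_\Gamma+2\sqrt N\lesssim\sqrt N .$$

Together with (19), this proves the lemma. □
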